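\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{as}{Assumption}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Y}{\mathcal Y}
\newcommand{\lo}{\underline y}
\newcommand{\hi}{\overline y}
\newenvironment{proofof}[1]{\medskip\noindent\textbf{Proof of #1.}}{\hfill$\square$\medskip}

\title{Consistency and Blind Spots of Specification Tests Based on Lagged Generalized Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic models are often checked by testing whether a few lagged probability integral transforms are jointly uniform. We study whether a wrong Markov model must fail such a check. If the data come from a scalar diffusion with discrete spectrum, at most two stochastically monotone models have pairwise independent uniform transforms: the true one and a nonstationary dual. Pairwise tests of stationary diffusion models are therefore consistent against this whole nonparametric class. Against general first-order Markov alternatives the answer depends on the model. Three consecutive transforms suffice when one shock can erase the state, as in the ARCH(1) and Cox--Ingersoll--Ross models. For the Gaussian AR(1) model and a large class of nonlinear autoregressions, no finite number suffices. For every $p$ we construct a geometrically ergodic, almost perfectly predictable first-order Markov chain whose transforms are exactly iid uniform on every set of dates that contains no $p+1$ consecutive ones. For smooth transition autoregressions these results give a necessary and sufficient condition.
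\end{abstract}

\section{INTRODUCTION}

In this paper we ask whether the misspecification of a time series model has to show up in finitely many generalized residuals. Let $Y_t$, $t=0,\pm1,\ldots$, be a real-valued stationary first-order Markov chain with conditional distribution function $H(y|x)$. Let $F(y|x)$ be the conditional distribution function proposed by a model, for example a parametric model evaluated at the probability limit of its estimator. The hypothesis of interest is
\medskip

$H_0$: $F=H$.
\medskip

Under $H_0$ the probability integral transforms, or \emph{generalized residuals}, $U_t=F(Y_t|Y_{t-1})$ are independent and identically distributed (iid) uniform variables (Rosenblatt, 1952). Many diagnostics rest on this fact; see Diebold, Gunther and Tay (1998), Berkowitz (2001) and Bai (2003). The marginal law of $U_t$ can be uniform under a wrong model (Corradi and Swanson, 2006). Hong and Li (2005) test diffusion models through the joint density of $(U_t,U_{t-j})$, and Kheifets (2014) develops bootstrap tests from the empirical distribution functions of such pairs and of longer blocks.

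The consistency theorems for these tests describe the alternative through the residuals. They assume that the relevant joint law is not uniform, and so leave open whether a wrong model has this property. Without restrictions on the dynamics it need not. There are dependent sequences in which any $p$ terms are independent (Janson, 1988; Bradley and Pruss, 2009), and one can drive the model with such a sequence. But the resulting series has no reason to be first-order Markov. In the Markov case both $H$ and the law of $(U_t,U_{t-1})$ are functions of two variables, and one might expect pairs to be enough. Kheifets (2014, Section 3) himself excepts series with first-order dependence when he discusses the inconsistency of the bivariate test. We give three results on this question.

First, pairs are enough for diffusions. Suppose that the data are sampled from a scalar diffusion with discrete spectrum and otherwise arbitrary drift and volatility. Then every wrong stationary diffusion model gives a nonuniform $(U_t,U_{t-j})$ at all but finitely many lags $j$. To our knowledge this is the first proof that the pairwise approach identifies the transition law in the nonparametric setting for which Hong and Li (2005) proposed it.

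Second, three consecutive residuals are enough against all regular first-order Markov alternatives, provided that some value of the shock makes the model forget its state.

Third, and this is our main result, without such forgetting all tests of a given finite order can fail together. Take the Gaussian AR(1) model with any coefficient $0<|\rho|<1$, and any $p$. There is a geometrically ergodic first-order Markov chain, with a positive transition density and a continuous $H$, whose next value is almost a function of its present value. Yet after deleting every $(p+1)$th residual, the remaining residuals are \emph{exactly} iid uniform. The same is true for a large class of nonlinear autoregressions. Among smooth transition autoregressions, either three residuals suffice or no finite number does, and we determine which case occurs.

Several earlier results are related. Gneiting, Balabdaoui and Raftery (2007) exhibit imperfect forecasters with iid uniform transforms; their examples use information other than the history of the series. Covington and Miller (2026) show that the complete Rosenblatt transform identifies a law and that a finite initial segment witnesses any misspecification. That segment includes the transform of the initial observation, which has no counterpart in a test built from lagged residuals. F\"ollmer, Wu and Yor (2000) construct processes that share the marginals of Brownian motion up to any given order, with no Markov requirement. Spectral identification of diffusions from the observations themselves is studied by Hansen, Scheinkman and Touzi (1998). Our construction borrows two ideas. One is that dependence can be hidden at a fine scale (Kimeldorf and Sampson, 1978). The other is to reach an exact solution by correcting errors with ever finer oscillations (Nash, 1954).

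Section 2 fixes the tests and the alternatives. Section 3 states the results, Section 4 applies them to standard models, and Section 5 concludes. All proofs are in the appendices.

\section{THE TESTS AND THE ALTERNATIVES}

Let $\Y=(\lo,\hi)$ be an open interval, possibly unbounded. A \emph{transition function} is a continuous function $F(y|x)$ on $\Y^2$ that is, for each $x$, a strictly increasing distribution function on $\Y$. Both $F$ and $H$ are transition functions throughout. We write $G(x,\cdot)$ for the inverse of $F(\cdot|x)$, so that $Y_t=G(Y_{t-1},U_t)$ whether or not $H_0$ holds.

The processes of Kheifets (2014) are
\begin{align*}
V_{2n,j}(r)&=\frac1{\sqrt{n-j}}\sum_{t=j+1}^n\bigl[I(U_t\le r_1,\,U_{t-j}\le r_2)-r_1r_2\bigr],\\
V_{qn}(r)&=\frac1{\sqrt{n-q+1}}\sum_{t=q}^n\Bigl[\prod_{i=1}^qI(U_{t-i+1}\le r_i)-r_1\cdots r_q\Bigr].
\end{align*}
We denote by $D_{2n,j}$ and $D_{qn}$ their Kolmogorov--Smirnov or Cram\'er--von Mises functionals. He calls the sequence $D_{2n,j}$, $j\ge1$, the generalized autocorrelogram.

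A \emph{regular chain} is a stationary first-order Markov chain with a transition function $H$ and the following tightness property. For every $\xi>0$ there is a compact $\mathcal K\subset\Y$ such that
\begin{equation}\label{eq:regular}
P(Y_0\notin\mathcal K,\ U_1\in J)\le\xi\,|J|\qquad\text{for all intervals }J\subset(0,1).
\end{equation}
This holds, for instance, if the true transition density is at most a constant times that of the model. We say that \emph{order $p$ identifies $F$} if $H=F$ for every regular chain whose residuals at any $p$ distinct dates are iid uniform. The dates need not be consecutive, so order two already uses the whole generalized autocorrelogram.

\section{IDENTIFICATION AND ASYMPTOTIC PROPERTIES}

We begin with diffusion alternatives, continue with general Markov alternatives, and then draw the consequences for the tests.

\begin{as}\label{as:diff}
$Y_t=X_{t\Delta}$ for some $\Delta>0$, where $X$ is a stationary diffusion on $\Y$ with generator $g\mapsto\pi^{-1}(g'/s)'$. The stationary density $\pi$ and the scale density $s$ are positive and continuous. Each endpoint is inaccessible or instantaneously reflecting. The transition operator is compact on $L^2(\pi)$.
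\end{as}

Compactness means that the spectrum is discrete. The model $F$ in the next result need not be a diffusion. We only require stochastic monotonicity, which every scalar diffusion has.

\begin{prop}\label{pr:diff}
Suppose Assumption \ref{as:diff} holds and $F(y|x)$ is nonincreasing in $x$. The following are equivalent.
\begin{itemize}
\item[(a)] $(U_t,U_{t-j})$ is uniform on $[0,1]^2$ for infinitely many $j\ge1$.
\item[(b)] The $U_t$ are iid uniform.
\item[(c)] Either $F=H$, or $F(y|x)=1-H(x|y)$ for all $x,y$.
\end{itemize}
In the second case of (c), $F$ has no stationary distribution.
\end{prop}

The second solution is the dual of $H$ in the sense of Siegmund (1976). If $H$ is a Gaussian AR(1) with coefficient $\rho\in(0,1)$, the dual is the explosive AR(1) with coefficient $1/\rho$, familiar from all-pass models (Breidt, Davis and Trindade, 2001). Thus the root-flipping ambiguity of linear models has a nonlinear version, and there is no other ambiguity.

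Now let the alternative be any regular chain. The next assumption says that one shock can reset the model.

\begin{as}\label{as:reset}
There are $u^*\in[0,1]$ and a continuous, strictly increasing distribution function $F_*$ on $\Y$ such that, for every $y$, $F(y|G(x,u))\to F_*(y)$ as $u\to u^*$, uniformly over $x$ in compact sets.
\end{as}

\begin{prop}\label{pr:reset}
Suppose Assumption \ref{as:reset} holds and $Y_t$ is a regular chain. If $(U_1,U_2,U_3)$ is uniform on $[0,1]^3$, then $H=F$.
\end{prop}

We turn to models that never forget their state in finitely many steps.

\begin{as}\label{as:ar}
$\Y=\R$ and $F(y|x)=F_\varepsilon(y-m(x))$, where:
\begin{itemize}
\item[(a)] $\varepsilon\sim F_\varepsilon$ has a positive continuous density $\varphi$, and $E|\varepsilon|<\infty$.
\item[(b)] $m'$ is bounded and uniformly continuous, and $\limsup_{|x|\to\infty}|m(x)/x|<1$.
\item[(c)] Put $y_1=m(x)+\varepsilon$, $y_i=m(y_{i-1})+e_i$ for $i\ge2$, and $\lambda_0=0$, $\lambda_1=1$, $\lambda_i=m'(y_1)\cdots m'(y_{i-1})$. For every $l$,
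\[
\lim_{\delta\downarrow0}\ \sup_{x,e_2,\ldots,e_l}P\Bigl(\min_{0\le i<j\le l}|\lambda_i-\lambda_j|\le\delta\Bigr)=0.
\]
\end{itemize}
\end{as}

The $\lambda_i$, $i\ge1$, are the impulse responses to the first shock. Part (c) asks that they be nonzero and distinct, uniformly in probability. It is automatic if $0<\inf|m'|\le\sup|m'|<1$.

\begin{prop}\label{pr:blind}
Suppose Assumption \ref{as:ar} holds. For every $p\ge2$ and $\xi\in(0,1)$ there is a geometrically ergodic regular chain, whose transition density is at least a positive constant times that of the model, with the following properties.
\begin{itemize}
\item[(a)] For every $x$, the vector $(U_2,\ldots,U_{p+1})$ is uniform on $[0,1]^p$ given $Y_0=x$. Consequently $\{U_t:t\in S\}$ is iid uniform for every finite or infinite set $S$ that contains no $p+1$ consecutive dates.
\item[(b)] There is a continuous function $g$ such that $P(|U_t-g(Y_{t-1})|>\xi)\le\xi$.
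\end{itemize}
\end{prop}

Under $H_0$ the probability in (b) is at least $1-2\xi$. For small $\xi$ the model is therefore badly wrong: nearly all of what it treats as noise can be predicted from the last observation.

The chain stores information in the fine digits of $Y_t$. An observer who misses one residual can no longer recover those digits from the next $p$, which gives (a) up to a small error. To remove the error, we let the chain occasionally keep a record of its recent path and use it to add a compensating term to its transition density. The record is written in still finer digits. This creates a much smaller error, and the procedure is repeated.

For smooth transition models, Propositions \ref{pr:reset} and \ref{pr:blind} cover all cases.

\begin{prop}\label{pr:dich}
Let $F(y|x)=F_\varepsilon(y-m(x))$ with $\varepsilon$ as in Assumption \ref{as:ar}(a). Let $m$ be real analytic. Suppose that, as $x\to\pm\infty$, $m'(x)\to a_\pm\in(-1,1)$ and $m(x)-a_\pm x$ has a finite limit. Then some finite order identifies $F$ if and only if $a_+a_-=0$, and in that case order three does.
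\end{prop}

The last proposition translates these statements into statements about power.

\begin{prop}\label{pr:tests}
(a) Let the residuals be computed from $F_{\hat\theta}$, where $F_\theta(y|x)$ is continuous in $(\theta,x,y)$ and $\hat\theta\to\theta_1$ in probability. Let $Y_t$ be ergodic and $F=F_{\theta_1}\ne H$. If $F$ has a stationary distribution and the conditions of Proposition \ref{pr:diff} hold, then $D_{2n,j}\to\infty$ in probability for every sufficiently large fixed $j$. Under the conditions of Proposition \ref{pr:reset}, $D_{3n}\to\infty$ in probability.

(b) Let $F$ be known and let $Y_t$ be the chain of Proposition \ref{pr:blind}, with $p\ge4$. Any finite collection of the processes $V_{2n,j}$, $j\ge1$, and $V_{qn}$, $q\le p/2$, has the same joint weak limit as under $H_0$.
\end{prop}

In case (a) the tests are consistent whenever their critical values are bounded in probability. In case (b) their asymptotic power equals their size.

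\section{APPLICATION TO STANDARD MODELS}

\subsection{Diffusions, volatility and durations}

Assumption \ref{as:diff} holds for the Vasicek, Cox--Ingersoll--Ross and Jacobi diffusions and for nondegenerate diffusions reflected in a bounded interval. By Proposition \ref{pr:diff}, the generalized autocorrelogram of any stationary scalar diffusion model on $\Y$ is consistent against all alternatives satisfying that assumption, at any sampling frequency.

Outside the diffusion class the two best known interest rate models behave differently. The Cox--Ingersoll--Ross model satisfies Assumption \ref{as:reset} with $u^*=0$, because a very small residual brings the process close to zero, from where its transition law is gamma. Three residuals suffice for it. The sampled Vasicek model is a Gaussian AR(1), so no finite order identifies it. Residuals are invariant under increasing transformations of $Y_t$, so the same is true of Gaussian copula Markov models with correlation $0<|\rho|<1$.

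With errors of full support, the ARCH(1) model $Y_t=(\omega+\alpha Y_{t-1}^2)^{1/2}\varepsilon_t$ is reset at $u^*=F_\varepsilon(0)$, and the duration model $Y_t=(\omega+\alpha Y_{t-1})\varepsilon_t$ is reset at $u^*=0$. Proposition \ref{pr:dich} covers first-order logistic and exponential smooth transition models with stable outer regimes. It also covers sigmoid network autoregressions: order three identifies them, but no finite order does once a term $\rho Y_{t-1}$ with $0<|\rho|<1$ is added.

\subsection{An explicit undetectable alternative}

For special errors the averaging behind Proposition \ref{pr:blind}(a) can be seen directly. Let $m(x)=\rho x$ with rational $\rho$, $0<|\rho|<1$, and let the characteristic function of $\varepsilon$ vanish outside $[-1,1]$. Given $Y_{t-1}=x$, let $e_t=Y_t-\rho x$ have density
\[
\varphi(e)\bigl\{1+\tfrac12\cos(\omega x)\cos(2e)\bigr\}.
\]
Multiply out the braces in the joint density of $e_1,\ldots,e_{p+1}$. As functions of $e_1$, the terms other than the leading $1$ have frequencies $2n_0+\omega\sum_{i=1}^pn_i\rho^{i-1}$, with $n_i\in\{0,\pm1\}$ not all zero. By the rational root theorem, all these frequencies exceed one in absolute value when $\omega$ is large. Integrating out $e_1$ then leaves exactly $\varphi(e_2)\cdots\varphi(e_{p+1})$.

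This cancellation is unavailable for Gaussian errors. Under the Gaussian model the map $a\mapsto E[a(Y_t)|U_t]$ is a Gaussian convolution, which is injective on bounded functions. The linearized problem thus has no blind direction, and the alternatives of Proposition \ref{pr:blind} cannot be found from a calculation of local power.

\section{CONCLUSION}

Pairs of lagged generalized residuals identify a scalar diffusion with discrete spectrum, up to a nonstationary dual. For general first-order dynamics, triples suffice for models that can be reset, while no finite order suffices for a class that includes the Gaussian AR(1). An omnibus test of such a model has to let the order grow or to condition on the observations, as the transition-based tests of A\"it-Sahalia, Fan and Peng (2009) do.

Some questions remain. The transition function in Proposition \ref{pr:blind} is continuous, but we do not show that it can be chosen smooth. Proposition \ref{pr:tests}(b) is proved for a known parameter. Diffusions with continuous spectrum and the GARCH(1,1) model are not covered.

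\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item A\"it-Sahalia, Y., J. Fan and H. Peng (2009). Nonparametric transition-based tests for jump diffusions. \emph{Journal of the American Statistical Association} 104, 1102--1116.
\item Bai, J. (2003). Testing parametric conditional distributions of dynamic models. \emph{Review of Economics and Statistics} 85, 531--549.
\item Berkowitz, J. (2001). Testing density forecasts, with applications to risk management. \emph{Journal of Business and Economic Statistics} 19, 465--474.
\item Bradley, R. C. and A. R. Pruss (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. \emph{Stochastic Processes and their Applications} 119, 3300--3318.
\item Breidt, F. J., R. A. Davis and A. A. Trindade (2001). Least absolute deviation estimation for all-pass time series models. \emph{Annals of Statistics} 29, 919--946.
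\item Corradi, V. and N. R. Swanson (2006). Bootstrap conditional distribution tests in the presence of dynamic misspecification. \emph{Journal of Econometrics} 133, 779--806.
\item Covington, C. T. and J. W. Miller (2026). Order invariance of the generalized Rosenblatt transform on standard Borel spaces. arXiv:2610.38818.
\item Diebold, F. X., T. A. Gunther and A. S. Tay (1998). Evaluating density forecasts with applications to financial risk management. \emph{International Economic Review} 39, 863--883.
\item F\"ollmer, H., C.-T. Wu and M. Yor (2000). On weak Brownian motions of arbitrary order. \emph{Annales de l'Institut Henri Poincar\'e B} 36, 447--487.
\item Gneiting, T., F. Balabdaoui and A. E. Raftery (2007). Probabilistic forecasts, calibration and sharpness. \emph{Journal of the Royal Statistical Society B} 69, 243--268.
\item Hansen, L. P., J. A. Scheinkman and N. Touzi (1998). Spectral methods for identifying scalar diffusions. \emph{Journal of Econometrics} 86, 1--32.
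\item Hong, Y. and H. Li (2005). Nonparametric specification testing for continuous-time models with applications to term structure of interest rates. \emph{Review of Financial Studies} 18, 37--84.
\item Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \emph{Theory of Probability and its Applications} 7, 349--382.
\item It\^o, K. and H. P. McKean (1965). \emph{Diffusion Processes and their Sample Paths}. Springer.
\item Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. \emph{Stochastics} 23, 439--448.
\item Kheifets, I. (2014). Specification tests for nonlinear dynamic models. arXiv:1410.3533.
\item Kimeldorf, G. and A. R. Sampson (1978). Monotone dependence. \emph{Annals of Statistics} 6, 895--903.
\item Meyn, S. P. and R. L. Tweedie (1993). \emph{Markov Chains and Stochastic Stability}. Springer.
\item Nash, J. (1954). $C^1$ isometric imbeddings. \emph{Annals of Mathematics} 60, 383--396.
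\item Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Annals of Mathematical Statistics} 23, 470--472.
\item Siegmund, D. (1976). The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Annals of Probability} 4, 914--924.
\item Weidmann, J. (1987). \emph{Spectral Theory of Ordinary Differential Operators}. Springer.
\end{list}}

\section*{Appendix A: General construction}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

In this appendix Assumption \ref{as:ar} holds, $p$ is fixed, and $C_p$ denotes constants that depend only on $p$. Put $B=F_\varepsilon^{-1}$, so that $G(x,u)=m(x)+B(u)$. We give $(0,1)$ the metric $|B(u)-B(u')|$, which makes $G$ Lipschitz.

A \emph{path} of length $l$ is a vector $(x,u_1,\ldots,u_l)$. Its positions are $y_0=x$ and $y_i=G(y_{i-1},u_i)$. For a function of a path, $A_i$ denotes Lebesgue integration over $u_i$ with $x$ and the other $u$'s held fixed, so the later positions vary with $u_i$. Fix a continuous density $\chi\le2$ with compact support in $(0,1)$, and put $Q_i=\chi(u_i)A_i$. Operators with different indices commute, $A_i(1-Q_i)=0$, and $1-Q_i$ has norm at most $3$ for the supremum norm.

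Let $\mathcal B$ be the set of bounded, uniformly continuous functions of $(x,u)$. Let $\mathcal T_l$ be the uniformly closed algebra of functions of paths generated by $b(y_{i-1},u_i)$, for $b\in\mathcal B$ and $i\le l$. We will see that such functions can be approximated using finite memory.

\begin{lem}\label{lem:alg}
$Q_i\mathcal T_l\subset\mathcal T_l$ for $i\le l$.
\end{lem}

\begin{proofof}{Lemma \ref{lem:alg}}
It suffices to treat a product $\prod_tb_t(y_{t-1},u_t)$. Fix $u'$, and let $y_t+d_t$ be the positions obtained when $u_i$ is replaced by $u'$. Then $d_t=0$ for $t<i$,
\[
d_i=B(u')-B(u_i),\qquad d_t=m(y_{t-1}+d_{t-1})-m(y_{t-1})\quad(t>i).
\]
Since we will multiply by $\chi(u_i)$, we may truncate $B(u_i)$ outside the support of $\chi$. Then $d_i\in\mathcal T_l$.

Suppose $d\in\mathcal T_l$ and $c(x,u,w)$ is bounded and uniformly continuous for $|w|\le\sup|d|$. The Bernstein polynomials of $c$ in $w$ have coefficients in $\mathcal B$ and converge uniformly, so $c(y_{t-1},u_t,d)\in\mathcal T_l$. By induction all $d_t$ belong to $\mathcal T_l$. Hence so does $\chi(u_i)$ times the product evaluated with $u'$ in place of $u_i$. This element is bounded and continuous in $u'$ for the supremum norm, so its integral over $u'$ is in $\mathcal T_l$.
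\end{proofof}

The next lemma supplies the fine digits. Write $\T=\R/\mathbb Z$.

\begin{lem}\label{lem:phase}
Let $\mathcal F$ be a uniformly bounded, uniformly equicontinuous family of functions on $(0,1)\times\T^l$, and let $\zeta>0$. There is a periodic Lipschitz map $\vartheta:\R\to\T$ such that, for all $f\in\mathcal F$ and all $x,u_2,\ldots,u_l$,
\[
\Bigl|A_1f\bigl(u_1,\vartheta(y_1),\ldots,\vartheta(y_l)\bigr)-\int_0^1\!\!\int_{\T^l}f(u,\tau)\,d\tau\,du\Bigr|\le\zeta.
\]
\end{lem}

\begin{proofof}{Lemma \ref{lem:phase}}
Fej\'er means in $\tau$ converge uniformly over $\mathcal F$. So it suffices to treat $f=c(u)\exp(2\pi\mathrm i\sum_in_i\tau_i)$, for finitely many nonzero integer vectors $(n_i)$ and a bounded equicontinuous family of functions $c$. For an integer $M$ put
\[
\Phi_M(t)=M\,\frac{\exp(t-\lfloor t\rfloor)-1}{\exp(1)-1}\pmod 1.
\]
This is a periodic Lipschitz map into $\T$. We claim that
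\begin{equation}\label{eq:osc}
\int_0^1\exp\Bigl(2\pi\mathrm i\sum_in_i\Phi_M(b_i+\lambda_it)\Bigr)dt\to0\qquad(M\to\infty),
\end{equation}
uniformly over $b\in\R^l$ and over any compact set of vectors $\lambda$ with distinct nonzero coordinates.

Indeed, $[0,1]$ splits into a bounded number of intervals on which the phase is, up to an additive constant, $M$ times $g(t)=\sum_in_ic_i\exp(\lambda_it)$, with the $c_i$ in a compact subset of $(0,\infty)$. Each $g'$ is a nonzero analytic function. By compactness, the measure of $\{t\in[0,1]:|g'(t)|\le a\}$ tends to zero with $a$, uniformly in $g$. Since $g''$ has fewer than $l$ zeros, the complement consists of a bounded number of intervals on which $g'$ is monotone. Integration by parts bounds the integral over each of them by $O(1/(Ma))$. This proves \eqref{eq:osc}.

Take $\vartheta(y)=\Phi_M(Ny)$, and write the integral in the lemma as $\int c\varphi(e)X(e)\,de$, where $e=B(u_1)$ and $X$ is the exponential factor. Translation is continuous in $L^1$ uniformly over the functions $c\varphi$. So, as $N\to\infty$, we may replace $X(e)$ by $\int_0^1X(e+t/N)\,dt$ with a uniformly vanishing error. By Assumption \ref{as:ar}(b),
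\[
Ny_i(e+t/N)=Ny_i(e)+\lambda_i(e)t+o(1)
\]
uniformly. By Assumption \ref{as:ar}(c), $\lambda(e)$ lies in a compact set of the kind above, except with uniformly small probability. Choose first this set, then $M$, then $N$.
\end{proofof}

We now allow the chain a finite hidden memory. A \emph{scheme} consists of a finite set $Z$ of labels containing $0$, nonnegative functions $k_{zz'}\in\mathcal B$ with $\sum_{z'}\int k_{zz'}(x,u)\,du=1$, and a uniformly continuous $v:\R\to[0,1]$. From position $x$ and label $z$, the next residual and label have joint density $k_{zz'}(x,u)$. The function $v$ marks the positions that are still vacant for storing memory. A scheme is \emph{plain} if $Z=\{0\}$. We then write it as $(k,v)$ and put $k_i=k(y_{i-1},u_i)$.

Given an initial label, a path of length $p+1$ and a set $S\subset\{1,\ldots,p+1\}$, define row vectors $M_{S,i}$ on $Z$ as follows. $M_{S,0}$ is the unit mass at the initial label. If $i\in S$, then $M_{S,i}$ is $M_{S,i-1}$ times the matrix $(k_{zz'}(y_{i-1},u_i))$. If $i\notin S$, then $M_{S,i}$ puts the total mass $|M_{S,i-1}|$ at label $0$.

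The \emph{defect} of the scheme is the supremum of $\bigl|A_1|M_{S,p+1}|-1\bigr|$ for $S=\{1,\ldots,p+1\}$. It measures the failure of Proposition \ref{pr:blind}(a). Put $d_z=|k_{z0}-1|+\sum_{z'\ne0}k_{zz'}$. The \emph{load} is the least $\delta\ge0$ such that, for all initial labels, paths, sets $S$ and $1\le j\le p+1$,
\begin{align}
A_1|M_{S,j}|&\le1+\delta,\label{eq:l1}\\
A_1\bigl[|M_{S,j-1}|\,(1-v(y_j))\bigr]&\le\delta,\label{eq:l2}\\
A_1\Bigl[\sum_zM_{S,j-1}(z)\,d_z(y_{j-1},u_j)\Bigr]&\le\delta\qquad\text{if }\{1,\ldots,j-1\}\not\subset S.\label{eq:l3}
\end{align}
For a plain scheme, $|M_{S,j}|=\prod_{i\in S,\,i\le j}k_i$ and $d_0=|k-1|$. The kernels in our iteration have no common bound, and a small load serves as the substitute.

Any scheme can be \emph{encoded} as a plain one. Take a closed arc $\Gamma\subset\T$ of length $h$. For $z\ne0$ choose continuous $\ell_z:\T\to[0,1]$ with disjoint supports in $\Gamma$, and continuous densities $w_z$ on $\T$ with $\ell_z=1$ wherever $w_z>0$. Put $\ell_0=1-\sum_{z\ne0}\ell_z$ and $w_0=1$. Let $\Lambda:\T\to[0,1]$ be continuous and equal to one near $\Gamma$, with $\int\Lambda\le2h$. Define
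\begin{gather*}
K(x,u,\tau,\tau')=\sum_{z,z'}\ell_z(\tau)\,k_{zz'}(x,u)\,w_{z'}(\tau'),\\
k^*(x,u)=\frac{K\bigl(x,u,\vartheta(x),\vartheta(G(x,u))\bigr)}{\bar K(x)},\qquad
v^*(x)=v(x)\{1-\Lambda(\vartheta(x))\},
\end{gather*}
where $\bar K(x)$ makes $k^*(x,\cdot)$ integrate to one. Thus $w_z$ writes a label into the next position and $\ell_z$ reads it.

\begin{lem}\label{lem:encode}
Let a scheme, a relatively compact set $\Psi\subset L^1(0,1)$ and $\zeta\in(0,1/2)$ be given. One can choose $h$ and a periodic Lipschitz $\vartheta$ so that $|\bar K-1|\le\zeta$, the defect and the load of the plain scheme $(k^*,v^*)$ exceed those of the given scheme by at most $\zeta$, and for all $x$ and $\psi\in\Psi$,
\begin{equation}\label{eq:test}
\Bigl|\int\psi(u)\Bigl\{k^*(x,u)-\sum_{z,z'}\ell_z(\vartheta(x))\,k_{zz'}(x,u)\Bigr\}du\Bigr|\le\zeta.
\end{equation}
\end{lem}

\begin{proofof}{Lemma \ref{lem:encode}}
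Fix $h$. Then $K$ is bounded and uniformly continuous, and it does not depend on $\vartheta$. Treat $x,u_2,\ldots,u_{p+1}$ and $\tau_0=\vartheta(x)$ as parameters. In each integral below, Lemma \ref{lem:phase} lets us replace $\vartheta(y_i)$, $i\ge1$, by independent uniform variables $\tau_i$, with an arbitrarily small uniform error.

This shows that $\bar K$ is uniformly as close to one as we wish, so the normalization can be ignored. It also gives \eqref{eq:test}, after approximating $\Psi$ in $L^1$ by finitely many continuous functions with compact support.

Consider $\prod_{i\in S,\,i\le j}K(y_{i-1},u_i,\tau_{i-1},\tau_i)$, and write each missing factor as $1=\sum_z\ell_z(\tau_{i-1})w_0(\tau_i)$. For $1\le i<j$ the variable $\tau_i$ occurs only in factors $w_z(\tau_i)\ell_{z'}(\tau_i)$, whose integral is $I(z=z')+O(h)$. The variable $\tau_j$ occurs only in a density $w_z$. So the average of the product is $|M_{S,j}|+O(h)$, with the initial label drawn from $(\ell_z(\tau_0))_z$. The implied constant depends only on the given scheme and $p$. This controls the defect and \eqref{eq:l1}.

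For \eqref{eq:l2}, use $1-v^*(y_j)\le1-v(y_j)+\Lambda(\tau_j)$ and note that $\tau_j$ does not occur in the first $j-1$ factors. For \eqref{eq:l3}, use $\int|K-1|\,d\tau'\le\sum_z\ell_z(\tau)d_z$. Choose first $h$, then $\vartheta$.
\end{proofof}

The central step is that a small defect can be almost entirely removed by memory that is rarely used.

\begin{lem}\label{lem:correct}
There is $\delta_p\in(0,1/32]$ with the following property. Let $(k,v)$ be a plain scheme with load $\delta\le\delta_p$, such that $k(x,\cdot)\ge1/2$ whenever $v(x)>0$. Let its defect be at most $\gamma^3$, where $0<\gamma\le\min(\delta_p,\inf k)$. Then for every $\zeta>0$ there is a scheme with the same $v$, defect at most $\zeta$ and load at most $\delta+C_p\gamma$, such that
\begin{itemize}
\item[(a)] $|\sum_{z'}k_{zz'}-k|\le2\gamma$ and $k_{z0}\ge\min(k-\gamma,1/8)$ for all $z$;
\item[(b)] $k_{z0}(x,\cdot)\ge k(x,\cdot)-\gamma$ if $z=0$, or if $x$ is at distance at least $\gamma$ from $\{v>0\}$.
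\end{itemize}
\end{lem}

\begin{proofof}{Lemma \ref{lem:correct}}
\textsc{Step 1.} \emph{A chain with records.} A \emph{record} $R$ is a path of some length $a\ge0$, and $Ru$ is its extension by $u$. Put $\beta(R)=\gamma$ if $a=0$, and $\beta(R)=1/4$ otherwise. A \emph{signal} is a function $\sigma(R,u)$ with four properties:
\begin{itemize}
\item it integrates to zero in $u$;
\item it vanishes when $a=0$;
\item for each $a$ it belongs to $\mathcal T_{a+1}$;
\item for some $L\ge1$, it is unchanged when a longer record is cut to its last $L$ steps.
\end{itemize}
Let $R$ end at position $x$, and let $y=G(x,u)$. A step with residual $u$ either \emph{keeps} the record and moves to $Ru$, or \emph{drops} it and moves to the record of length zero at $y$. The respective weights are
\begin{equation}\label{eq:weights}
\beta(R)v(y)\qquad\text{and}\qquad k(x,u)-\beta(R)v(y)+\sigma(R,u).
\end{equation}
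For now we allow negative weights. All our signals will satisfy $|\sigma|\le\gamma$.

Let $W_l(R;u_1,\ldots,u_l)$ be the sum, over all patterns of keeping and dropping, of the product $\omega_1\cdots\omega_l$ of the weights. Write $R_i$ for the record after $i$ steps, and let positions be counted from the end of $R$. Then $W_0=1$, $A_lW_l=W_{l-1}$, and
\begin{equation}\label{eq:N}
N_l:=W_l-W_{l-1}=\sum\omega_1\cdots\omega_{l-1}\{k_l-1+\sigma(R_{l-1},u_l)\}.
\end{equation}
For $2\le l\le p+1$ put
\[
D_l=A_1(1-Q_2)\cdots(1-Q_{l-1})N_l,\qquad\|D\|=\max_l\sup\frac{|D_l(R;u_2,\ldots,u_l)|}{\beta(R)}.
\]
The function $D_l$ integrates to zero in each of $u_2,\ldots,u_l$.

Every term of $A_1N_l-D_l$ contains $A_iN_l$ for some $2\le i<l$. By conditioning on $R_{i-1}$, $A_iN_l$ is a weighted sum of values of $A_1N_{l-i+1}$ at other records. Induction on $l$ gives
\begin{equation}\label{eq:Dcontrols}
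\sup|A_1W_{p+1}-1|\le C\|D\|,
\end{equation}
where $C$ depends on $p$ and $\sup k$, but not on $\sigma$. For $\sigma=0$ we have $W_l=k_1\cdots k_l$, and so $\|D\|\le C_p\gamma^2$.

\smallskip
\textsc{Step 2.} \emph{Halving $\|D\|$.} Given $\sigma$, let $\sigma'=\sigma+\sum_{j=2}^{p+1}\sigma_j$, where $\sigma_j$ vanishes on records of length less than $j-1$, and
\begin{equation}\label{eq:update}
\sigma_j(Ru_1\cdots u_{j-1},u_j)=-\frac{4^{j-2}}{\beta(R)}\,\chi(u_1)\,D_j(R;u_2,\ldots,u_j).
\end{equation}
By Lemma \ref{lem:alg}, $\sigma'$ is a signal, with $L$ increased by at most $p$. Also $|\sigma'-\sigma|\le C_p\|D\|$. Let $D'$ correspond to $\sigma'$. We show that, if $|\sigma|,|\sigma'|\le\gamma$,
\begin{equation}\label{eq:contract}
\|D'\|\le C_p(\delta+\gamma)\|D\|.
\end{equation}

Expand \eqref{eq:N} as a polynomial in the signal. Apart from its signal, the weight of step $i$ is at most $1+k_i$ in absolute value. Any term containing a signal gains a factor $4\beta(R)$. This is trivial if $R$ has positive length. Otherwise some step before the signal must keep the record, and the first such step has weight at most $\gamma$. We apply $A_1$ first, and distinguish three kinds of terms in the change of $N_l$.

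(i) Terms with two or more signals. By \eqref{eq:l1}, they contribute at most $C_p\gamma\beta(R)\|D\|$.

(ii) Terms with a single signal, at a step $t<l$. They are bounded by
\[
C_p\beta(R)\|D\|\,|k_l-1|\prod_{i<l,\ i\ne t}(1+k_i).
\]
By \eqref{eq:l3}, they contribute at most $C_p\delta\beta(R)\|D\|$.

(iii) Terms with a single signal $\sigma_j$, at step $l$. Put $i=l-j+1$, the step at which the factor $\chi$ in \eqref{eq:update} is evaluated. The steps $t=\max(i,1),\ldots,l-1$ must all keep the record. Replace their factors $v(y_t)$ by one. By \eqref{eq:l2}, this costs at most $C_p\delta\beta(R)\|D\|$. What remains is as follows.
\begin{itemize}
\item If $i=1$, the term is $-\chi(u_1)D_l$, and it contributes exactly $-D_l$.
\item If $i\ge2$, the term is $\chi(u_i)$ times a function free of $u_i$, so $1-Q_i$ annihilates it.
\item If $i\le0$, the term is a constant times $D_j$ evaluated at an initial part of $R$. The variable $u_1$ is one of the arguments in which $D_j$ integrates to zero, so $A_1$ annihilates it.
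\end{itemize}

This proves \eqref{eq:contract}. Choose $\delta_p$ so small that the factor in \eqref{eq:contract} is at most $1/2$ and that the total change of the signal, at most $C_p\gamma^2$ when we iterate from $\sigma=0$, is at most $\gamma$. By \eqref{eq:Dcontrols}, finitely many iterations produce a signal with $|\sigma|\le\gamma$ and $\sup|A_1W_{p+1}-1|\le\zeta/2$. Fix this signal and its $L$.

\smallskip
\textsc{Step 3.} \emph{Finitely many labels.} For each length $1\le a\le L$, approximate $\sigma$ uniformly by a polynomial in the values $b(y_{i-1},u_i)$, $i\le a+1$, where $b$ is one finite vector of functions in $\mathcal B$. Choose a finite partition of unity $(q_j)$ in $\mathcal B$ such that $b$ is close to a constant vector $b^j$ on $\{q_j>0\}$.

Let $Z$ be the set of words $z=j_1\cdots j_a$ with $a\le L$, the empty word being $0$. In the polynomial for length $a$, replace the first $a$ values of $b$ by $b^{j_1},\ldots,b^{j_a}$ and the last by $b(x,u)$, and subtract the mean in $u$. Call the result $\tilde\sigma_z(x,u)$, and put $\tilde\sigma_0=0$. Define a \emph{raw row} for label $z$ by \eqref{eq:weights}, with $\tilde\sigma_z$ in place of $\sigma$ and with $\beta$ determined by the length of $z$. Dropping leads to label $0$. Keeping appends the letter $j$ with probability $q_j(x,u)$ and retains the last $L$ letters.

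A word may be incompatible with the current position, so we need a cutoff. Fix a small $\varrho\le\gamma$. For $z\ne0$, let $\mathcal X_z$ be the set of $x$ with $v(x)>0$ for which there are pairs $(x_i,u_i')$, $i\le a$, satisfying
\[
q_{j_i}(x_i,u_i')>0,\qquad|x_{i+1}-G(x_i,u_i')|<\varrho\quad(i<a),\qquad x=G(x_a,u_a').
\]
At $(x,z)$ the scheme uses the raw row of $z$ with weight $(1-\operatorname{dist}(x,\mathcal X_z)/\varrho)_+$, and the raw row of $0$ with the remaining weight. By the definition of $\mathcal X_z$, every transition into a label $z'\ne0$ lands in $\mathcal X_{z'}$. So after the first step only raw rows are used.

If $\operatorname{dist}(x,\mathcal X_z)<\varrho$, the positions of the record $(x_1,u_1',\ldots,u_a')$ are within $O(\varrho)$ of $x_1,\ldots,x_a,x$. Run the scheme and the chain with records for $p+1$ further steps, with the same residuals and the same pattern of keeping and dropping. By uniform continuity their weights, apart from the probabilities $q_j$, are as close as we wish. For this we choose first the polynomials, then the partition, then $\varrho$. Hence the defect is at most $\zeta$.

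Likewise, wherever the raw row of $z\ne0$ is used, $|\tilde\sigma_z|\le2\gamma$ and $k\ge7/16$. Its weight for dropping is then at least $7/16-1/4-1/16=1/8$. So all weights are nonnegative, and (a) and (b) hold.

\smallskip
\textsc{Step 4.} \emph{The load.} By (a), $|M_{S,j}|\le\prod_{i\in S,\,i\le j}(k_i+2\gamma)$. Expanding this product gives \eqref{eq:l1} and \eqref{eq:l2} with $\delta+C_p\gamma$ in place of $\delta$. Since $d_0\le|k-1|+2\gamma$, the same expansion bounds the term $z=0$ in \eqref{eq:l3}.

In \eqref{eq:l3} the label has been set to $0$ at some step before $j$, and leaving $0$ has weight at most $\gamma$. So the nonzero labels carry mass at most $p\gamma\prod_{i<j}(1+k_i)$. As $d_z\le k+2$, they contribute at most $C_p\gamma$, by \eqref{eq:l1} for the plain scheme.
\end{proofof}

\section*{Appendix B: Proofs of Propositions}
\renewcommand{\theequation}{B.\arabic{equation}}
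\setcounter{equation}{0}

\begin{proofof}{Proposition \ref{pr:diff}}
We use the following standard facts (It\^o and McKean, 1965; Weidmann, 1987; Hansen et al., 1998). The diffusion is reversible and ergodic. Its generator has an orthonormal basis of eigenfunctions $g_0=1,g_1,\ldots$, with eigenvalues $-\kappa_i$, where $0=\kappa_0<\kappa_1<\cdots$. The function $g_i$ has exactly $i$ zeros and changes sign at each. The Wronskians $(g_i'g_j-g_j'g_i)/s$ vanish at both endpoints. Let $\Pi$ be the distribution function of $\pi$, let $T_y$ be the hitting time of $y$, and let $R_\alpha$ be the symmetric resolvent density with respect to $\pi$. Then
\begin{equation}\label{eq:green}
\alpha R_\alpha(x,y)=\frac{E_x\exp(-\alpha T_y)}{E_\pi\exp(-\alpha T_y)},\qquad\text{and}\qquad E_xT_y=\int_x^ys\,\Pi\quad\text{for }x\le y.
\end{equation}

Choose signs so that every $g_i$ is positive near $\hi$. For $i\ge1$ we have $g_i'(y)/s(y)=\kappa_i\int_y^{\hi}g_i\pi$, and there is a similar identity at $\lo$. So beyond its outermost zeros $|g_i|$ increases towards the endpoints. In particular, $g_i$ is bounded below for even $i$. With $q=\kappa_{i+1}/\kappa_i>1$, we have near $\hi$
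\[
\frac{g_{i+1}'g_i-g_i'g_{i+1}}s=(\kappa_{i+1}-\kappa_i)\int_y^{\hi}g_ig_{i+1}\pi\ge(q-1)\frac{g_{i+1}g_i'}s .
\]
That is, $(\log g_{i+1})'\ge q(\log g_i)'$. Arguing in the same way at $\lo$, we obtain
\begin{equation}\label{eq:ui}
|g_i|^q\le C(1+|g_{i+1}|)\quad\text{on }\Y.
\end{equation}

\textsc{Step 1.} Assume (a). For an interval $J\subset(0,1)$ of positive length, let $\mu_J$ and $\nu_J$ be the laws of $Y_{-1}$ and $Y_0$ given $U_0\in J$. Both have bounded densities with respect to $\pi$. By the Markov property,
\[
\frac{P(U_0\in J,\ U_j\in J')}{|J||J'|}=1+\sum_{i\ge1}\exp\{-\kappa_i\Delta(j-1)\}\,\nu_J(g_i)\,\mu_{J'}(g_i),
\]
and the coefficients are absolutely summable. A first nonzero term would dominate for all large $j$, contrary to (a). Hence, for each $i\ge1$,
\begin{equation}\label{eq:either}
\mu_J(g_i)=0\text{ for all }J,\qquad\text{or}\qquad\nu_J(g_i)=0\text{ for all }J.
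\end{equation}

\textsc{Step 2.} We show that one of the families $\{\mu_J\}$, $\{\nu_J\}$ is tight at $\lo$, meaning that the mass of $(\lo,c)$ tends to zero uniformly in $J$ as $c\downarrow\lo$.

Suppose $s\Pi$ is not integrable at $\lo$. Near $\lo$, $-g_2'$ is at least a positive multiple of $s\Pi$, so $g_2\to\infty$ there. As $g_2$ is bounded below, the family that annihilates it in \eqref{eq:either} is tight at $\lo$.

Suppose $s\Pi$ is integrable at $\lo$. For $x,y<c<c_0$, \eqref{eq:green} and symmetry give
\[
\alpha R_\alpha(x,y)\ge\frac{1-\alpha\int_{\lo}^cs\,\Pi}{\Pi(c_0)+E_\pi\exp(-\alpha T_{c_0})}.
\]
This bound is as large as we wish if we choose first $c_0$, then $\alpha$, then $c$. On the other hand, \eqref{eq:either} and the eigenfunction expansion give $\iint\alpha R_\alpha\,d\nu_J\,d\mu_{J'}=1$ for all $J,J'$. Since $R_\alpha\ge0$, the product $\sup_J\nu_J(\lo,c)\cdot\sup_J\mu_J(\lo,c)$ tends to zero. Both factors are monotone in $c$, so one of them tends to zero.

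\textsc{Step 3.} Suppose $\{\mu_J\}$ is tight at $\lo$. Take $J=(u,1)$ with $u\uparrow1$. Once $u>F(c'|c)$, the event $U_0>u$ forces $Y_{-1}<c$ or $Y_0>c'$. Therefore $\nu_J(c',\hi)\to1$ for every $c'$.

If $x<y$, then $F(x|y)\le F(y|x)$. As $(Y_{-1},Y_0)$ is exchangeable, for every bounded nonincreasing $f$ the difference $|J|\{\mu_J(f)-\nu_J(f)\}$ equals
\[
E\bigl[\{f(Y_{-1})-f(Y_0)\}\{I(F(Y_0|Y_{-1})>u)-I(F(Y_{-1}|Y_0)>u)\};\,Y_{-1}<Y_0\bigr]\ge0.
\]
By monotone convergence,
\begin{equation}\label{eq:dom}
\nu_J(f)\le\mu_J(f)\quad\text{for all nonincreasing }f\ge0.
\end{equation}

For even $i\ge2$, $g_i$ is bounded below and exceeds a positive constant near $\hi$. So $\liminf\nu_J(g_i)>0$. By \eqref{eq:either}, the whole family $\{\mu_J\}$ annihilates $g_i$, and consequently $\sup_J\mu_J(|g_i|)<\infty$.

For odd $i$ and $c$ to the left of the first zero, $f_c=|g_i|I_{(\lo,c)}$ is nonincreasing. By \eqref{eq:dom}, H\"older's inequality, \eqref{eq:ui} and the even case,
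\[
\nu_J(f_c)\le\mu_J(f_c)\le C\,\mu_J(\lo,c)^{1-1/q}.
\]
This is uniformly small for $c$ near $\lo$, while $g_i$ is bounded below on $[c,\hi)$. So again $\liminf\nu_J(g_i)>0$.

Now \eqref{eq:either} gives $\mu_J=\pi$ for every interval $J$. Thus $U_0$ is uniform and independent of $Y_{-1}$, which by continuity means $F=H$.

\textsc{Step 4.} Suppose instead that $\{\nu_J\}$ is tight at $\lo$. Take $J=(0,u)$ with $u\downarrow0$. Once $u<F(c|c')$, the event $U_0<u$ forces $Y_0<c$ or $Y_{-1}>c'$. Inequality \eqref{eq:dom} is reversed for these $J$, because $Y_{-1}$ and $Y_0$ have the same law. So Step 3 applies with $\mu$ and $\nu$ interchanged, and $U_0$ is independent of $Y_0$.

By reversibility, for almost every $y$ the nondecreasing map $x\mapsto1-F(y|x)$ then sends the law $H(\cdot|y)$ to the uniform law. Hence it equals $H(x|y)$, and continuity extends this to all $y$. This proves (c).

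Conversely, in the second case of (c), $1-U_t=H(Y_{t-1}|Y_t)$ are the true residuals of the reversed chain. So (c) implies (b), which implies (a). Finally, in that case the $n$-step transition functions satisfy $F^n(y|x)=1-H^n(x|y)$. Indeed, by induction and Fubini's theorem,
\[
F^{n+1}(y|x)=\int\{1-H^n(z|y)\}\,F(dz|x)=\int F(z|x)\,H^n(dz|y)=1-H^{n+1}(x|y).
\]
Thus $F^n(y|x)\to1-\Pi(x)$. This limit does not depend on $y$, so a stationary distribution function of $F$ would be constant, which is impossible.
\end{proofof}

\begin{proofof}{Proposition \ref{pr:reset}}
Fix $r\in(0,1)$. The function $a(x)=H(G(x,r)|x)-r$ is bounded and continuous. Let $J_n$ be intervals shrinking to $u^*$. For bounded continuous $\psi$, uniformity of the triple and the Markov property give
\[
E[a(Y_2)\psi(U_2)\mid U_1\in J_n]=0.
\]
Given $U_1\in J_n$, the variable $U_2$ is uniform, and $Y_0$ is tight by \eqref{eq:regular}. By Assumption \ref{as:reset}, $G(Y_1,\cdot)\to F_*^{-1}$ locally uniformly, in conditional probability. Hence $Y_2-F_*^{-1}(U_2)\to0$ in conditional probability, and $\int a(F_*^{-1}(u))\psi(u)\,du=0$. Since $F_*^{-1}$ maps onto $\Y$, we get $a=0$. As $r$ is arbitrary, $H=F$.
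\end{proofof}

\begin{proofof}{Proposition \ref{pr:blind}}
\textsc{Step 1.} \emph{A predictable scheme.} Put $\gamma_0=\delta_p/\{8(p+1)\}$ and $c=\xi\gamma_0/12$. Take a finite continuous partition of unity $(\phi_z)_{z\ne0}$ on $[0,1]$, where $\phi_z$ is supported in an interval $J_z$ of length at most $\xi$ and $\bar\phi_z=\int\phi_z>0$. Let $v=1$, and for $z,z'\ne0$ put
\[
k_{00}=1-\gamma_0,\qquad k_{0z'}=\gamma_0\bar\phi_{z'},\qquad k_{z0}=c,\qquad k_{zz'}=(1-c)\frac{\phi_z(u)}{\bar\phi_z}\,\bar\phi_{z'}.
\]
A nonzero label thus announces the next residual.

After $u_1$ is integrated out, the law of the label is a mixture of the unit mass at $0$ and $(\bar\phi_z)$. For every $u$, the matrix $(k_{zz'})$ maps such a mixture to another one, of total mass one. So the defect is zero, and \eqref{eq:l1} and \eqref{eq:l2} hold with $\delta=0$. In \eqref{eq:l3} the nonzero labels have mass at most $p\gamma_0$, while $d_0=2\gamma_0$ and $\sum_z\bar\phi_zd_z\le2$. Hence the load is at most $2(p+1)\gamma_0=\delta_p/4$.

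Let $\gamma_n=2^{1-n}\gamma_1$ for $n\ge1$, with $\gamma_1$ small in terms of $p$ and $c$ only. Encode the scheme by Lemma \ref{lem:encode} with $\zeta=\gamma_1^3$, and call the result $(k^{(1)},v^{(1)})$. Then $k^{(1)}\ge3c/4$ everywhere, and $k^{(1)}\ge3/4$ where $v^{(1)}>0$.

With the $\ell_z$ and $\vartheta$ of this first encoding, put $\mathcal C_z=\{x:\ell_z(\vartheta(x))=1\}$ for $z\ne0$, and let $\mathcal C$ be their union. Under $k^{(1)}$, only the weights $k_{z0}$ can lead outside $\mathcal C$. So from any position the chain moves into $\mathcal C$ with probability at least $\gamma_0/2$. From $\mathcal C_z$ it leaves $\mathcal C$ with probability at most $2c$, and the residual misses $J_z$ with probability at most $2c$.

Let $\Psi$ consist of $|B|$, the indicators of intervals, and the functions $u\mapsto I(b+B(u)\in\mathcal C)$, $b\in\R$. Since $\mathcal C$ is periodic, $\Psi$ is relatively compact in $L^1(0,1)$.

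\smallskip
\textsc{Step 2.} \emph{Iteration.} Given $(k^{(n)},v^{(n)})$, apply Lemma \ref{lem:correct} with $\gamma=\gamma_n$ and then Lemma \ref{lem:encode}, both with $\zeta=\gamma_{n+1}^3/2$. The result $(k^{(n+1)},v^{(n+1)})$ has defect at most $\gamma_{n+1}^3$, and $v^{(n+1)}\le v^{(n)}$. The load grows by at most $C_p\gamma_n$.

In any encoding, $K\ge\sum_z\ell_zk_{z0}$, and $\ell_0(\vartheta(x))=1$ where $v^*(x)>0$. So by Lemma \ref{lem:correct}(a) and (b), each of the two lower bounds on the kernel decreases by at most $2\gamma_n$. For small $\gamma_1$, the hypotheses of Lemma \ref{lem:correct} therefore hold at every stage, and $k^{(n)}\ge c/2$. By \eqref{eq:test} and Lemma \ref{lem:correct}(a),
\begin{equation}\label{eq:cauchy}
\sup_x\Bigl|\int\psi(u)\{k^{(n+1)}-k^{(n)}\}(x,u)\,du\Bigr|\le\gamma_n(2\|\psi\|_1+1),\qquad\psi\in\Psi.
\end{equation}

\smallskip
\textsc{Step 3.} \emph{The limit.} Call $x$ exceptional at stage $n$ if $\ell_0(\vartheta(x))<1$ for the encoding of that stage, and $x$ is at distance less than $\gamma_n$ from $\{v^{(n)}>0\}$. If this happens once, all later functions $v^{(n')}$ vanish on one fixed neighbourhood of $x$. So each $x$ is exceptional only finitely often.

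At the other stages, Lemma \ref{lem:correct}(b) gives $k^{(n+1)}(x,\cdot)\ge\{k^{(n)}(x,\cdot)-\gamma_n\}/(1+\gamma_n)$. Both kernels are densities, so their $L^1$ distance is at most $4\gamma_n$. Hence, for every $x$, $k^{(n)}(x,\cdot)$ converges in $L^1$ to a density $k(x,\cdot)\ge c/2$. By \eqref{eq:cauchy} the corresponding distribution functions converge uniformly in both arguments. Thus
\[
H(y|x)=\int_0^{F(y|x)}k(x,u)\,du
\]
is a transition function, with density at least $(c/2)\varphi(y-m(x))$.

The uniform convergence also shows that $k^{(n)}(x_n,u)\,du$ converges weakly to $k(x,u)\,du$ whenever $x_n\to x$. Integrate a bounded continuous function of a path successively over $u_{p+1},\ldots,u_1$, using the extended continuous mapping theorem each time. It follows that the law of $(U_1,\ldots,U_{p+1})$ given $Y_0=x$ converges weakly to its law under $H$. The defects tend to zero, so $(U_2,\ldots,U_{p+1})$ is uniform for every $x$.

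By \eqref{eq:cauchy} and Fatou's lemma, $\sup_x\int|B(u)|k(x,u)\,du<\infty$. With Assumption \ref{as:ar}(b) this gives $E(|Y_1|\mid Y_0=x)\le a|x|+C$ for some $a<1$. The lower bound on the density makes the chain irreducible and aperiodic, and makes compact sets small. So it is geometrically ergodic (Meyn and Tweedie, 1993, Theorem 15.0.1). We take its stationary version.

\smallskip
\textsc{Step 4.} \emph{The stated properties.} Split a finite set $S$ as in (a) into maximal runs of consecutive dates. A run starting at $t+1$ has length at most $p$. Its residuals are therefore iid uniform given $Y_{t-1},Y_{t-2},\ldots$, and these variables determine the residuals of all earlier runs. This proves (a).

In particular, $U_1$ is independent of $Y_{-1}$, and it is also independent of $U_0$. Take $\mathcal K=G(\mathcal K_1\times\mathcal K_2)$ with compact $\mathcal K_1\subset\R$ and $\mathcal K_2\subset(0,1)$. Then
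\[
P(Y_0\notin\mathcal K,\ U_1\in J)\le\{P(Y_{-1}\notin\mathcal K_1)+P(U_0\notin\mathcal K_2)\}\,|J|,
\]
so the chain is regular.

By \eqref{eq:cauchy}, the three probabilities bounded in Step 1 change by at most $6\gamma_1\le c$ in the limit. Under stationarity the flows into and out of $\mathcal C$ are equal, so $(\gamma_0/3)P(Y_0\notin\mathcal C)\le3c$. Let $g(x)=\sum_{z\ne0}\ell_z(\vartheta(x))\,u_z$, where $u_z\in J_z$ and the first encoding is used. Then
\[
P(|U_1-g(Y_0)|>\xi)\le9c/\gamma_0+3c\le\xi,
\]
which is (b).
\end{proofof}

\begin{proofof}{Proposition \ref{pr:dich}}
If $a_+=0$, then $m$ has a finite limit $b$ at $+\infty$, and Assumption \ref{as:reset} holds with $u^*=1$ and $F_*=F_\varepsilon(\cdot-b)$. The case $a_-=0$ is symmetric. Proposition \ref{pr:reset} applies.

Let $a_+a_-\ne0$. By Proposition \ref{pr:blind}, we only need to check Assumption \ref{as:ar}(c). If it fails, it fails along a sequence of values of $(\delta,x,e_2,\ldots,e_l)$ with $\delta\to0$. Write $y_i(e)$ for the positions when $\varepsilon=e$. Pass to a subsequence along which each $y_i(0)$ has a limit $c_i\in[-\infty,\infty]$. Then $y_i(e)-y_i(0)\to f_i(e)$ and $\lambda_i(e)\to f_i'(e)$, where $f_1(e)=e$ and
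\[
f_{i+1}=m(c_i+f_i)-m(c_i)\ \text{ if }|c_i|<\infty,\qquad f_{i+1}=a_\pm f_i\ \text{ if }c_i=\pm\infty.
\]
Each $f_i$ is analytic. By induction, $f_i'$ has a nonzero limit at $+\infty$, and each of these limits is the preceding one times $a_+$ or $a_-$. The limits are therefore distinct. So $0,f_1'(e),\ldots,f_l'(e)$ are distinct for almost every $e$. By dominated convergence the probability in Assumption \ref{as:ar}(c) tends to zero along the subsequence, a contradiction.
\end{proofof}

\begin{proofof}{Proposition \ref{pr:tests}}
(a) Let $\hat U_t$ be the estimated residuals. Continuity of $F_\theta$ and stationarity give $n^{-1}\sum_t|\hat U_t-U_t|\to0$ in probability. The law of $U_t$ has no atoms. By the ergodic theorem, each process divided by $\sqrt n$ therefore converges uniformly, in probability, to the difference between the corresponding joint distribution function and the uniform one. This difference is continuous. By Propositions \ref{pr:diff} and \ref{pr:reset}, it is nonzero in the stated cases. So both functionals diverge.

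(b) The summands are bounded and geometrically mixing, so the finite-dimensional distributions are asymptotically Gaussian (Ibragimov, 1962). The covariance of two summands involves at most $p$ residuals. Hence all means and covariances are the same as under $H_0$.

For tightness, split each sum according to the residue of $t$ modulo $j+2$ for $V_{2n,j}$, and modulo $q+1$ for $V_{qn}$. Within a residue class the summands use disjoint sets of dates, whose union contains no $p+1$ consecutive dates. By Proposition \ref{pr:blind}(a), each part is a rescaled empirical process of iid uniform vectors. It is therefore asymptotically equicontinuous, and so is the sum of the finitely many parts.
\end{proofof}

\end{document}
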